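# The Capacity-Equivocation Region of the Binary Erasure Markov Wiretap Channel with Delayed State Feedback Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite state Markov wiretap channel with delayed state feedback, an irreducible aperiodic Markov chain controls the channel, both receivers observe it, and the transmitter learns it after a delay. Dai, Ma and Luo determined the capacity-equivocation region in the degraded case and left a gap in general. We prove that no algorithm approximates this region to a prescribed accuracy, even when the input is binary and both links are erasure channels in every state. We also prove that no algorithm approximates the secrecy capacity, even with four input symbols and a legitimate receiver who is more capable in every state. In both results the Markov chain and the delay are inputs to the algorithm, and only the state is fed back. Whether the secrecy capacity is positive, however, is settled by a single-letter test. Removing the feedback reverses both conclusions: the secrecy capacity can be approximated to any accuracy, but its positivity is undecidable, already for binary erasure channels.

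## I. Introduction

### A. The finite state Markov wiretap channel

The memoryless wiretap channel has a single-letter capacity-equivocation region [1], [2]. The finite state Markov channel with receiver state information and delayed feedback has a single-letter capacity [3]. Dai, Ma and Luo [4] combined these into the finite state Markov wiretap channel (FSM-WC), a model of a mobile link with an eavesdropper. For delayed state feedback, their inner and outer bounds consist of the same inequalities and differ only in the admissible distributions. They determined the region when the eavesdropper is degraded.

Outside the degraded case, an outdated state can be useful even if it predicts nothing. Czap et al. [5] found the secrecy capacity of the memoryless erasure channel with public acknowledgments, and Yang et al. [6] obtained secure degrees of freedom from outdated fading coefficients. Bassi et al. [7] gave a lower bound for generalized feedback. Without feedback, wiretap channels with memory have multi-letter capacity formulas [8], [9], and [4] records their single-letter characterization as open.

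### B. Uncomputable capacities

Elkouss and Pérez-García [10] used probabilistic automata to show that the capacity of a finite state channel cannot be approximated. In their channels the input drives the state. Here the state ignores the input, mixes geometrically and is public, and the capacity without secrecy is elementary.

Bowen, Chapman, Lubotzky and Vidick [11], [12] proved that the local statistics of finite permutation actions cannot be approximated. This theorem has been used to prove that quantum capacity is uncomputable [13]. Uncomputability results for relay, interference and Gaussian networks are given or reviewed in [14]. We start from the same theorem as [13]. Our task is to make a single transmitter, who faces only binary erasure channels, build a permutation action in order to approach the optimum.

The proof uses a dictatorship test, in the spirit of [15]. Conditioning on a sparse sample to control pairwise correlations comes from [16], [17]. The statistical equivalence of outputs that the transmitter cannot foresee is a standard tool for delayed feedback [5], [6].

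### C. Contributions of This Paper and Organization

- With delayed state feedback, the capacity-equivocation region of the binary erasure FSM-WC is uncomputable (Theorem 1).
- With delayed state feedback and four input symbols, the secrecy capacity is uncomputable even if the receiver is more capable in every state (Theorem 2). If he is less noisy in every state, the formula of [4] still holds (Theorem 4).
- Feedback exchanges the tractable and the intractable question about the secrecy capacity, as the table shows.

| | Approximating its value | Deciding whether it is positive |
|---|---|---|
| Delayed state feedback | impossible (Theorem 2) | single-letter test (Theorem 3) |
| No feedback | possible (Theorem 5) | undecidable (Theorem 5) |

The negative results allow any finite number of states, and Theorems 1 and 2 treat the delay as part of the instance. Section II gives the model and the main results. Section III treats two special cases, and Section IV concludes. The appendices prove Theorems 1 and 2.

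## II. Basic Notations, Definitions and the Main Results

*Basic notations:* Logarithms have base 2, $h$ is the binary entropy function, and $X^N=(X_1,\dots,X_N)$.

*Definitions of the model:*

- The state $S_i$ is a stationary, irreducible, aperiodic Markov chain on a finite set, with stationary law $\pi$. Given the inputs and states, the outputs $(Y_i,Z_i)$ are drawn independently from $P(y,z|x,s)$. All alphabets are finite. In algorithmic statements all transition probabilities are rational.
- The message $W$ is uniform. The input $X_i$ is a function of $W$, private randomness and $S^{i-d}$, where $1\le d<\infty$. The message and the private randomness are independent of the states.
- A pair $0\le R_e\le R$ is achievable if there are codes of asymptotic rate at least $R$ such that $W$ is decoded from $(Y^N,S^N)$ with vanishing error and $\liminf H(W|Z^N,S^N)/N\ge R_e$. The achievable pairs form the region $\mathcal R$. The secrecy capacity $C_s$ is the largest $R$ with $(R,R)\in\mathcal R$.
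- In a *binary erasure* FSM-WC, the input bit reaches the receiver with probability $p(s)$ and the eavesdropper with probability $q(s)$, and is otherwise erased. Its capacity without secrecy is $C=\sum_s\pi(s)p(s)$.
- In state $s$, the receiver is *less noisy* if $I(V;Y|s)\ge I(V;Z|s)$ for every law of $(V,X)$. He is *more capable* if this holds for $V=X$ and every input law [18]. The same terms apply to the eavesdropper with $Y$ and $Z$ exchanged.

We use two facts from [2]. First, on a memoryless wiretap channel, for any chain $U\to V\to X\to(Y,Z)$, the pairs satisfying

$$0\le R_e\le R\le I(V;Y),\qquad R_e\le I(V;Y|U)-I(V;Z|U)\tag{1}$$

are achievable. Second, for a fixed state sequence and any $V\to X^N\to(Y^N,Z^N)$,

$$I(V;Y^N)-I(V;Z^N)=\sum_i\big[I(V;Y_i|U_i)-I(V;Z_i|U_i)\big],\tag{2}$$

where $U_i=(Y^{i-1},Z_{i+1}^N)$ and $(V,U_i)\to X_i\to(Y_i,Z_i)$. Fano's inequality gives

$$NR_e\le I(W;Y^N|S^N)-I(W;Z^N|S^N)+o(N).\tag{3}$$

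***Main results on computability:***

**Theorem 1.** No algorithm, given a binary erasure FSM-WC, a delay $d$ and a rational $\epsilon>0$, always returns $\max\{R_e:(C,R_e)\in\mathcal R\}$ to within $\epsilon$. No algorithm with the same input always returns a finite set within Hausdorff distance $\epsilon$ of $\mathcal R$.

*Proof.* The main steps are as follows.

- The chain divides time into blocks. Each block has a random mode, which the transmitter learns only after sending the block.
- Rare modes reward blocks that satisfy prescribed parity checks and are otherwise random.
- The eavesdropper samples two families of bits sparsely. His information is nearly minimal only if almost every bit of the first family copies a single bit of the second.
- The parity checks force these copies to describe a finite permutation action with prescribed local statistics. The existence of such an action is undecidable.

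Appendix A gives the construction and a gap lemma. Appendix B derives the theorem from it, and Appendices C and D prove the lemma. ∎

**Theorem 2.** Consider FSM-WCs with $|\mathcal X|=4$, $|\mathcal Y|=12$ and $|\mathcal Z|=3$ whose receiver is more capable in every state. No algorithm, given such a channel, a delay $d$ and a rational $\epsilon>0$, always returns $C_s$ to within $\epsilon$.

*Proof.* We add one input bit to the channels of Theorem 1, in a way that turns the equivocation at capacity into $C_s-1$. See Appendix B. ∎

**Remark 1.**

- No inner and outer bounds that an algorithm can evaluate to arbitrary accuracy coincide for all FSM-WCs with delayed state feedback. This includes multi-letter bounds.
- The theorems concern algorithms for the whole class. We do not prove them for a fixed delay, for a single fixed channel, or with output feedback.

***Main result on positivity:***

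**Theorem 3.** For every finite delay, $C_s>0$ if and only if there is a state in which the eavesdropper is not less noisy. For binary erasure channels, this means that $p(s)>q(s)$ for some $s$.

*Proof.* If the eavesdropper is less noisy in every state, each term of (2) is nonpositive, and (3) gives $C_s=0$.

Otherwise choose $s$ and $(V,X)$ with $I(V;Y|s)>I(V;Z|s)$. The transmitter sends $N$ independent samples and waits $d$ steps. All parties then know the roughly $\pi(s)N$ positions with state $s$. Given the states, the other positions are independent of these.

By one-way key agreement [19], [20], a public message of $O(N)$ bits yields a key of $\pi(s)N[I(V;Y|s)-I(V;Z|s)]-o(N)$ bits. The main channel has positive capacity. Thus the public message, together with a message encrypted by the key, can be sent in $O(N)$ further steps. ∎

## III. Secrecy Capacities for Two Special Cases

### A. A less noisy receiver

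The following extension of [4] shows that "more capable" cannot be replaced by "less noisy" in Theorem 2.

**Theorem 4.** Suppose the receiver is less noisy in every state, and let $(\tilde S,S)$ have the law of $(S_{i-d},S_i)$. Then

$$C_s=\max_{P(x|\tilde s)}\big[I(X;Y|S,\tilde S)-I(X;Z|S,\tilde S)\big].$$

*Proof.* Achievability is [4, Theorem 1] with $V=X$ and constant $U$.

For the converse, the hypothesis makes $f_s(P_X)=I(X;Y|s)-I(X;Z|s)$ nonnegative and concave. Nonnegativity and (2), applied conditionally on $W$, give $I(X^N;Y^N|W,S^N)\ge I(X^N;Z^N|W,S^N)$. Hence (3) implies

$$NR_e\le I(X^N;Y^N|S^N)-I(X^N;Z^N|S^N)+o(N).\tag{4}$$

By (2) and concavity, this difference is at most $\sum_i\mathbb E f_{S_i}(P_{X_i|S_i,S_{i-d}})$. The input $X_i$ is independent of $S_i$ given $S_{i-d}$. Averaging over $i$ and using concavity again finishes the proof. ∎

Note that (4) requires only that the receiver be more capable in every state.

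### B. No feedback

Let $C_s^\infty$ be the secrecy capacity when the transmitter receives no state information. Define

$$a_N=\max\big[I(V;Y^N|S^N)-I(V;Z^N|S^N)\big],$$

where $(V,X^N)$ is independent of the states. Let $t_c$ be the largest expected meeting time of two independent copies of the chain, over all starting pairs.

**Theorem 5.** (a) For every FSM-WC and every $N$,

$$\frac{a_N}{N}\le C_s^\infty\le\frac{a_N+t_c\log(|\mathcal Y||\mathcal Z|)}{N}.$$

Hence an algorithm approximates $C_s^\infty$ to any accuracy.

(b) It is undecidable whether $C_s^\infty>0$, even for binary erasure FSM-WCs with $p(s),q(s)\in\{0,1\}$.

*Proof.* (a) Use an optimal $(V,X^N)$ independently in successive windows of length $N$. The normalized information densities converge by the ergodic theorem, and the difference of their limits is achievable by [8].

For the upper bound, start a fresh stationary copy of the chain in each window. Run it independently until it meets the true chain, and then let it follow the true chain. The new windows are independent, and each differs from the true states in at most $t_c$ positions on average.

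Changing one state changes the difference in (3) by at most $\log(|\mathcal Y||\mathcal Z|)$. For independent windows, the converse of [2] bounds that difference by $a_N$ per window. Finally, $t_c$ is obtained from a rational linear system, and $a_N$ can be approximated because $V$ has a bounded alphabet [2].

(b) It is undecidable whether a probabilistic finite automaton with rational probabilities accepts some word $w$ with probability $\mathrm{acc}(w)>1/2$ (see [21]). Let its alphabet be $\{1,\dots,a\}$.

The state process consists of frames. A frame restarts the automaton and begins with three positions delivered to both receivers, followed by one erased position. Cells of length $a+2$ follow. Each cell draws $j$ uniformly from $\{1,\dots,a+1\}$ and erases all positions except the $j$-th.

- If $j\le a$, that position is delivered to both receivers, and the automaton reads $j$.
- If $j=a+1$, it is delivered only to the receiver when the automaton is in an accepting state, and only to the eavesdropper otherwise. The frame ends with this cell.

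A fair coin inserts zero or one erased position between frames. On its reachable states this chain is irreducible and aperiodic.

Suppose $\mathrm{acc}(w)\le1/2$ for all $w$. Condition on the locations and words of the frames of the two-sided stationary chain. The acceptance events are independent, so the receiver's set of positions is stochastically dominated by the eavesdropper's. Both sets are independent of $(V,X^N)$, and $I(V;X_T)$ increases with $T$. Hence every $a_N$ is zero.

Suppose $\mathrm{acc}(w)>1/2$. Let $T$ be the set of delivered positions of a frame with word $w$ starting at time 1. Three consecutive delivered positions occur only at the start of a frame, and each cell delivers exactly one position. Therefore all of $T$ is delivered only if that frame actually starts at time 1, an event of probability $\theta>0$. Take uniform inputs and let $V$ be their parity on $T$. For $N\ge\max T$ this gives $a_N\ge\theta(2\,\mathrm{acc}(w)-1)>0$. ∎

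## IV. Conclusions

The gap between the state-feedback bounds of [4] cannot be closed by a computable characterization, even for binary erasure links. With delayed state feedback, the possibility of secret communication is determined state by state, while its optimal rate is uncomputable. Without feedback the rate is computable and its positivity is undecidable. We leave open whether Theorem 2 holds for binary inputs, and whether Theorems 1 and 2 hold for a fixed delay.

## Appendix A: The Block Channel

### A. Permutation tests

Fix a finite set of generators, and let $\Sigma$ consist of these and their inverses. A *finite action* assigns to each generator a permutation of a nonempty finite set. It defines a graph with an edge labeled $\sigma$ from $j$ to $\sigma j$ for each $\sigma\in\Sigma$.

The *pattern* of radius $r$ at $j$ is the rooted labeled graph formed by the points within distance $r$ of $j$ and the edges having an endpoint at distance less than $r$. The possible patterns form a finite computable list.

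**Fact** ([11, Theorems 7.3–7.4], [12, Theorem 2.31]; see also [13, Proposition 2]). From a Turing machine one can compute generators, a radius $r$, a set $\mathcal P$ of patterns and a rational $g>0$ with the following properties.

- If the machine halts, some finite action has all its patterns in $\mathcal P$.
- Otherwise, in every finite action, at least a fraction $g$ of the points have patterns outside $\mathcal P$.

The cited statements concern random challenges that ask which of finitely many words fix a point. Take $r$ larger than the lengths of these words, and let $\mathcal P$ contain the patterns that pass every challenge of positive probability. We may assume $\mathcal P\ne\emptyset$.

### B. Parameters

An absolute positive integer $m$ is fixed in Appendix D. Put $k=8m+18$. For a small $\gamma$ that is a power of $1/4$, put

$$v=\gamma^{2m+3},\qquad \kappa=\gamma^3v^2,\qquad u=\gamma^{k+2}v,\qquad L=1/\gamma .$$

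These choices give

$$\gamma^{2k-4}\le\gamma^{2k}/\kappa=\gamma uv.\tag{A1}$$

In Appendices C and D, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are computable from the permutation test. They do not depend on $\gamma$, the number of blocks, the strategy or the distribution $\nu$ introduced below. We take $\gamma$ below a computable threshold whenever necessary.

### C. Construction of the blocks

A block is a set of bit positions with designated subsets called *checks*. The channel does not force the checks to be satisfied.

- **Vertex block.** Its positions are covered by a path of checks of size $k$. Consecutive checks share one position, called a *junction*, and other pairs of checks are disjoint. The remaining positions are *private*. There are $2k(|\Sigma|+1)+1$ junctions, and the middle one is the *name*. The others are partitioned into sets $H_\sigma$, $\sigma\in\Sigma\cup\{0\}$. Each $H_\sigma$ has size $2k$ and is invariant under reversal of the path.
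- **Test block for a pattern in $\mathcal P$.** It contains one copy of the vertex block, with its checks, for each vertex of the pattern. It also contains one further bit, the *flag*. For each edge labeled $\sigma$ from $j$ to $j'$, a *link check* consists of $H_\sigma$ in copy $j$ and the name of copy $j'$. The *root check* consists of $H_0$ in the root copy and the flag.

The *probe sets* of a block are all pairs of positions and all sets $c\setminus\{i\}$, where $c$ is a check and $i\in c$.

Let $\nu$ be a distribution on $\mathcal P$ with denominator $L$. A *round* consists of $L$ test blocks with pattern frequencies $\nu$, followed by $L$ vertex blocks.

### D. Modes

Each block independently receives one of the following modes. The random choices of sets are part of the mode. Bits not mentioned are erased.

| Mode | Probability | Receiver sees | Eavesdropper sees |
|---|---|---|---|
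| probe, with a uniform probe set $Q$ | $\gamma$ | $Q$ | nothing |
| check, with a uniform pair $(c,i)$, $i\in c$ | $\kappa$ | $c\setminus\{i\}$ | $c\setminus\{i\}$, and $i$ with probability $1/2$ |
| normal, in a vertex block | $1-\gamma-\kappa$ | each bit with probability $\gamma$ | each bit with probability $v$ |
| normal, in a test block | $1-\gamma-\kappa$ | the flag | each non-flag bit with probability $u$ |

Consider a whole number of rounds, with $n$ blocks in all. A *strategy* chooses each block $X_b$ from private randomness and the earlier modes. Let $M\ge n$ be the number of non-flag bits in all test blocks.

The non-flag bits of normal test blocks are called *sources*. The bits of normal vertex blocks are called *sinks*. Give every position an independent uniform label in $[0,1]$. Let $A_\alpha$ be the set of sources with label at most $\alpha$, and $B_\beta$ the set of sinks with label at most $\beta$. Only the marginal channels matter, so we may assume that the receiver sees $B_\gamma$ and the eavesdropper sees $A_u\cup B_v$.

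The modes, labels and erasure coins form the *environment*. **All entropies for the block channel are conditioned on the environment.** The *value* of a strategy is $H(Y)-H(Z)$. It equals the difference $I(X;Y)-I(X;Z)$ conditioned on the modes alone.

*Thin* $B_\gamma$ by deleting, from every check it contains, the private bit with the largest label. Let $T_0$ consist of the thinned set, the flags of normal test blocks, and the set $T_1$ of positions seen in probe mode. Put

$$\Gamma_0=\mathbb E|T_0|-\mathbb E|A_u|-\mathbb E|B_v|.$$

Both $\Gamma_0/n$ and $M/n$ are computable rationals that do not depend on $n$.

**Lemma 1 (gap lemma).** From the Turing machine one can compute $\gamma$ such that the following hold.

(a) If the machine halts, then for some $\nu$ and $n$, some strategy has value at least $\Gamma_0+uv(M-\sqrt\gamma\,n/2)$.

(b) If it does not halt, then for all $\nu$ and $n$, every strategy has value less than $\Gamma_0+uv(M-\sqrt\gamma\,n)$.

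## Appendix B: Proof of Theorems 1 and 2

### A. The Markov chain

Let $d$ be the largest block length. Precede each block by $d$ idle steps, in which both outputs are erased. At the start of each round, a fair coin inserts zero or one further idle step.

The state records the position in the round and, during a block, the mode. The chain is irreducible. It is aperiodic because the two possible round lengths differ by one. Each state specifies two binary erasure channels.

From $S^{i-d}$ the transmitter knows whether time $i$ lies in a block. If it does, he knows the position and all earlier modes, but nothing about the current mode.

Let $\bar T$ be the mean round length. Let $\Gamma\ge0$ be the supremum, over all $n$ and all strategies, of the value per round divided by $\bar T$. There are finitely many choices of $\nu$. By Lemma 1, approximating $\Gamma$ for each of them decides the halting problem.

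Take any code of length $N$. Condition on the timing of the rounds and on the states of the first incomplete round. The inputs in the complete rounds then form a strategy, and the incomplete rounds carry boundedly many bits. Hence

$$I(X^N;Y^N|S^N)-I(X^N;Z^N|S^N)\le N\Gamma+o(N).\tag{B1}$$

### B. Proof of Theorem 1

*Direct part.* A strategy can be written as a random table of responses to past modes. Add an independent uniform mask $U$ to all its input bits, and let $V$ consist of the table and $U$. Successive groups of $n$ blocks form a memoryless channel with input $V$, whose two outputs include the modes.

The masked inputs are uniform, so the rate bound in (1) is $C$ per channel use. The equivocation bound is the value of the strategy. Thus $(C,\Gamma)\in\mathcal R$.

*Converse part.* Every position of every block reaches the receiver with probability at least some computable $p_0>0$. This event is independent of the message and of the current and past inputs. With $\lambda=d/p_0$,

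$$H(Z|W)\le\sum_bH(X_b|W,X_{<b})\le\lambda\sum_bH(Y_b|W,X_{<b})\le\lambda H(Y|W).$$

Write $\ell_N=I(X^N;Y^N|W,S^N)$. Then (3) and (B1) give $NR_e\le N\Gamma+\lambda\ell_N+o(N)$. Fano's inequality also gives $NR\le NC-\ell_N+o(N)$. Therefore

$$\max\{R_e:(C,R_e)\in\mathcal R\}=\Gamma,\qquad \max_{\mathcal R}(\lambda R+R_e)=\lambda C+\Gamma .$$

Since $\lambda$ and $C$ are computable, either algorithm in Theorem 1 would approximate $\Gamma$. ∎

### C. Proof of Theorem 2

Replace the input $x$ by a pair of bits $(x,x')$, and keep both erasure channels acting on $x$. The receiver additionally sees $(J,\,x'\oplus Jx)$, where $J$ is a fresh fair bit that is not part of the state.

In every state, either $p(s)\ge q(s)$ or $q(s)\le1/2$. The additional output carries information

$$\tfrac12H(X')+\tfrac12H(X'\oplus X)\ge\tfrac12H(X)$$

about the input. Hence the receiver is more capable in every state. This output adds at most one bit per use, so (4) and (B1) give $C_s\le\Gamma+1$.

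For the direct part, add independent uniform bits $x'$ to the table of a strategy and use (1) with constant $U$. Each block position adds exactly one bit to the receiver's information and nothing to the eavesdropper's. In idle steps, send $x=0$ and one secret message bit as $x'$. Hence $C_s=\Gamma+1$. ∎

## Appendix C: Proof of Lemma 1(a)

### A. A random linear system

Take an action whose patterns all lie in $\mathcal P$. Give each point $j$ a word indexed by the vertex block, and a flag. Choose these uniformly subject to the following equations over $\mathbb F_2$.

- *Short equations:* each check of each word has even parity.
- *Long equations:* the parity of $H_\sigma$ at $j$ is the name at $\sigma j$, and the parity of $H_0$ at $j$ is the flag of $j$.

One can generate a solution by drawing all names and flags independently and then completing each word independently. Thus the word at $j$ depends only on independent random variables located at $j$ and its neighbors.

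A set of bits is jointly uniform exactly when it supports no nonzero sum of equations. The following property controls these sums.

(∗) A sum that uses a long equation at $j$, or two short equations at $j$, involves at least $2k-2$ bits of the word at $j$.

Indeed, the sets $H_\sigma$ are disjoint, have size $2k$ and avoid the name. Each short equation cancels at most two of their bits and contributes at least $k-2$ private bits. Two short equations alone leave at least $2k-2$ bits, and three or more leave at least $3(k-2)$ private bits.

The words in the pattern at $j$, together with the flag of $j$, fill a test block and satisfy its checks. Each probe set of this block is uniform given the flags of all other points.

- For a pair, or a subset of a short check, this follows from (∗).
- A subset of a long check $c$ has no private bit, so a sum supported on it and the other flags uses no short equation. It can use no long equation except $c$, and one position of $c$ is missing.

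The same argument shows that probe sets are uniform in a block drawn uniformly subject only to its own checks. Call an independent block of this kind *fresh*.

### B. Encoding scheme

Choose $\nu$ within $O(1/L)$ of the pattern distribution of the action. By taking disjoint copies, assume that the action has $Lt$ points for an integer $t$. Use $L$ groups of $t$ rounds.

For each group except the last, draw an independent solution. Assign the group's test blocks to distinct points with the appropriate patterns, as far as possible. Assign the vertex blocks of the *next* group to all the points. All but $O(\gamma)n$ blocks are assigned, and the rest are fresh.

Call a test block *exposed* if its mode is not normal. A block assigned to $j$ is replaced by a fresh block if an earlier exposed test block was assigned, in the same solution, to a point within distance $2r+2$ of $j$. Otherwise the block is *kept* and carries its part of the solution. This rule is the only use of the modes by the transmitter.

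### C. Entropy analysis

Fix the environment. The flags seen in normal mode are independent and uniform. Each kept exposed test block depends on local variables disjoint from those of all other such blocks and of all kept vertex blocks. Its observed bits are uniform given the flags seen in normal mode.

Discard the vertex blocks in which the receiver sees at least $2k-2$ bits. This loses $O(\gamma^{2k-2})n$ bits on average. After thinning, the observed bits of the remaining vertex blocks contain no whole check. By (∗), they are jointly uniform given the flags.

Let $n_P$ be the expected number of bits that the receiver sees in check mode. We have shown that

$$H(Y)\ge n_P+\mathbb E|T_0|-O(\gamma^{2k-2})n.$$

All checks are satisfied, so the eavesdropper's additional bit in check mode is redundant. With probability $1-O(\gamma)$, an assigned test block and all the vertex blocks it copies are kept and normal. In that event, each of its sources is seen together with the corresponding sink with probability $uv$, and is then redundant. Hence

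$$H(Z)\le n_P+\mathbb E|A_u|+\mathbb E|B_v|-uv\,(M-O(\gamma)n).$$

Subtracting and using (A1) proves (a). ∎

## Appendix D: Proof of Lemma 1(b)

Assume that a strategy satisfies

$$H(Y)-H(Z)\ge\Gamma_0+uv(M-\sqrt\gamma\,n).\tag{D1}$$

We construct a finite action in which the fraction of patterns outside $\mathcal P$ is $O((\log(1/\gamma))^{-1/4})$.

### A. Definitions

For a set $T$ of positions determined by the environment, define its *deficiency* by

$$D(T|\Theta)=\mathbb E|T|-H(X_T|\Theta).$$

It is nonnegative, increases with $T$ and with the conditioning, and is superadditive over disjoint sets. Also $D(T|\Theta,\Theta')\le D(T|\Theta)+H(\Theta')$.

Let $P$ denote the eavesdropper's observations in check mode, and $P_{<b}$ those before block $b$. Put

$$\Delta=D(T_0|P),\qquad \mathcal V=\sum_b\sum_{(c,i)}H(X_{b,i}|X_{b,c\setminus i},P_{<b}),\qquad F(\alpha,\beta)=D(A_\alpha\cup B_\beta|P).$$

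Let $\Theta=(P,X_{A_\alpha},X_{B_\beta})$. The law of the inputs given $\Theta$ and the environment is the *posterior*. It depends on the labels only through the sets $A_\alpha$ and $B_\beta$.

Write sources as $x_a$ and sinks as $y_j$, with values $\pm1$ and posterior means $\mu_a$ and $\xi_j$. Let $I_\Theta$ denote posterior mutual information, and let $\varphi(z)=1-h((1+z)/2)$.

The function $F$ is multilinear in the sampling probabilities of the individual bits. Writing derivatives as subscripts, we obtain

$$(1-\alpha)F_\alpha=\mathbb E\sum_{a\notin A_\alpha}\varphi(\mu_a),\qquad (1-\alpha)^2F_{\alpha\alpha}=\mathbb E\sum_{a\ne a'}I_\Theta(x_a;x_{a'}).\tag{D2}$$

The same identities hold for $\beta$ and the sinks. In particular, $F$ is convex in each variable.

### B. The receiver's bits are nearly uniform

We repeatedly use that the modes from block $b$ onward are independent of the inputs up to block $b$ and the earlier modes.

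A bit deleted in thinning has the rest of its check in $T_0$, and a given check is fully sampled with probability at most $\gamma^k$. Hence $H(Y)\le H(P)+H(X_{T_0}|P)+\gamma^k\mathcal V$. Since $H(Z)=H(P)+H(X_{A_u\cup B_v}|P)$,

$$H(Y)-H(Z)\le\Gamma_0-\Delta+\gamma^k\mathcal V+F(u,v).\tag{D3}$$

Let $Q$ range over the probe sets of block $b$. Superadditivity gives

$$\Delta\ge D(T_1|P)\ge\Omega(\gamma)\sum_{b,Q}D(Q|P_{<b}).$$

The chain rule for $P$ then yields $H(P)\ge n_P-O(\kappa/\gamma)\Delta+\Omega(\kappa)\mathcal V$. Counting bits gives $H(Y)\le n_P+\mathbb E|T_0|+O(\gamma^k)n$. The value is at least $\Gamma_0$, so

$$\mathcal V=O\big((\gamma^kn+F(u,v))/\kappa+\Delta/\gamma\big).\tag{D4}$$

A bit of $B_\beta$ is deleted only if all private bits of its check lie in $B_\beta$. Therefore

$$\mathbb E|B_\beta\setminus T_0|=O(\gamma^{2k-4})n\qquad(\beta\le\gamma^2).\tag{D5}$$

Convexity now gives

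$$F(0,\beta)\le\frac{\beta}{\gamma^2}\big(\Delta+O(\gamma^{2k-4})n\big)\qquad(\beta\le\gamma^2).\tag{D6}$$

Also $F(u,v)\le F(0,v)+O(u)n$. Substitute these bounds and (D4) into (D3). The positive multiples of $\Delta$ total $O(\gamma)\Delta$, so (A1) gives

$$\Delta=O(u)n,\qquad \mathcal V=O(\gamma^k/\kappa)n=O(\gamma)n.\tag{D7}$$

Now $\gamma^k\mathcal V=O(\gamma uv)n$, and $F(0,v)-\Delta\le O(\gamma uv)n$. Using (D1) and (D3) again,

$$F(u,v)-F(0,v)\ge uv\,(M-O(\sqrt\gamma)n).\tag{D8}$$

### C. Short side information predicts few blocks

**Lemma 2.** If $\kappa\le\eta\le\gamma^2$ and $H(\Theta')=O(\eta)n$, then

$$\sum_{b,Q}D(Q|\Theta')=O(\sqrt{\eta/\gamma})\,n.$$

The variable $\Theta'$ may depend on all inputs and the whole environment.

*Proof.* Form a new independent sample $T$ by choosing, in each block with probability $\theta=\sqrt{\eta\gamma}$, a uniform probe set. Include $T$ in the environment. Then

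$$\Omega(\theta)\sum_{b,Q}D(Q|\Theta')\le D(T|\Theta')\le D(T)+O(\eta)n.$$

Let $E_b$ denote the values on $T$ before block $b$. Neither $T\cap b$ nor $T_1\cap b$ is known when $X_b$ is chosen. Hence

$$D(T)=\sum_bD(T\cap b|E_b)=\frac\theta\gamma\sum_bD(T_1\cap b|E_b)\le\frac\theta\gamma D(T_1|X_T)\le\frac\theta\gamma\big(\Delta+O(\theta)n\big).$$

By (D7) this is $O(\eta)n$. Divide by $\theta$. ∎

From now on, $(\alpha,\beta)$ lies in the rectangle

$$\mathcal D=[\gamma^{k-1}v,\ \gamma^{k+2}]\times[v,\ \gamma^3].$$

Put $\Phi=F/(\alpha\beta)$. Convexity, (D2) and Lemma 2 with $\eta=\kappa$ give $F(\alpha,0)=O(\alpha\gamma v)n$. Together with (D6) and (D7), this shows that

$$F(\alpha,0)+F(0,\beta)=O(\gamma)\,\alpha\beta n.\tag{D9}$$

By convexity, $\Phi$ is therefore nondecreasing in both variables on $\mathcal D$, up to an additive $O(\gamma)n$. Moreover,

$$M-O(\sqrt\gamma)n\le\Phi\le O(\gamma^{-2})n\qquad\text{on }\mathcal D.\tag{D10}$$

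The lower bound follows from (D8), convexity in $\alpha$ and this approximate monotonicity. The upper bound follows from $F(\alpha,\gamma^2)=O(\alpha)n$ and convexity in $\beta$.

Finally, $H(\Theta)=O(\gamma^3)n$ on $\mathcal D$. Lemma 2, the inequality $z^2\le2\varphi(z)$ and Cauchy–Schwarz give

$$\sum_{b,Q}D(Q|\Theta)=O(\gamma)n,\qquad \mathbb E\sum_a|\mu_a|=O(\sqrt\gamma)n.\tag{D11}$$

### D. A differential inequality

Let $\delta=1/(16k+16)$. A source $a$ is *matched* to a sink $j$ if, for one choice of sign, $x_a=\pm y_j$ with posterior probability at least $1-\delta$. Let $\mathcal U(\alpha,\beta)$ be the expected number of unmatched sources. Define

$$\chi(z)=\tfrac14(3z^2+z^4),\qquad \psi(z)=2-\sqrt{1+z}-\sqrt{1-z},$$

$$G=\mathbb E\sum_{a\notin A_\alpha}\chi(\mu_a),\qquad \Psi=\mathbb E\sum_{j\notin B_\beta}\psi(\xi_j).$$

The power series of $\varphi$ in $z^2$ has nonnegative coefficients with sum 1, and the first is $1/(2\ln2)<3/4$. Hence $\varphi\le\chi\le2\varphi$. Also $0\le\psi\le z^2\le2\varphi$. Thus

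$$(1-\alpha)F_\alpha\le G\le2F_\alpha,\qquad 0\le\Psi\le2F_\beta.\tag{D12}$$

**Lemma 3.** There is an absolute constant $c_1$ such that, on $\mathcal D$ and for $0<\varepsilon\le1/2$,

$$(1-\beta)G_\beta\le M-\frac\delta6\,\mathcal U+24\varepsilon\Psi_\alpha+\frac{c_1}{\varepsilon^2}\sqrt{(M+F_{\alpha\alpha})(F_\beta+F_{\beta\beta})}+O(\sqrt\gamma)n.$$

*Proof.* Fix a posterior. For a source $a$ and a nonconstant sink $j$, put

$$z=\mathbb E[x_a|y_j],\qquad g_{aj}=\mathbb E\chi(z)-\chi(\mu_a),\qquad w_{aj}=\mathbb E(z-\mu_a)^2=\frac{\operatorname{Cov}(x_a,y_j)^2}{\operatorname{Var}y_j}.$$

By multilinearity, $(1-\beta)G_\beta$ is the mean of $\sum_{a,j}g_{aj}$ over posteriors. Expanding $\chi$ gives

$$g_{aj}=\mathbb E\Big[(z-\mu_a)^2\,\frac{3+z^2+2z\mu_a+3\mu_a^2}4\Big]\le\Big(1+\frac54|\mu_a|\Big)w_{aj}-\frac14\mathbb E\big[(z-\mu_a)^2(1-z^2)\big].\tag{D13}$$

In particular, $g_{aj}\le3w_{aj}$.

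In the posterior $L^2$ space, put $\tilde x_a=x_a-\mu_a$ and $\mathsf A=\sum_a\tilde x_a\otimes\tilde x_a$. Let $\hat y_j$ be the centered sink normalized to unit length. Pinsker's inequality gives $\operatorname{Cov}^2\le2I$ for any two bits. By (D2), the Frobenius norm of $\mathsf A$ satisfies $\mathbb E\|\mathsf A\|^2\le M+2F_{\alpha\alpha}$.

We split the nonconstant sinks into three classes.

*Class 1: $|\xi_j|\le1/2$.* If $a$ is unmatched, the best predictor of $x_a$ from $y_j$ errs with probability at least $\min\{\delta,(1-|\mu_a|)/2\}$. Hence $\mathbb E(1-z^2)\ge2\delta-|\mu_a|$.

The share of $w_{aj}$ contributed by one value of $y_j$ equals the probability of the other value. These probabilities are within a factor 3 of each other, so

$$\mathbb E[(z-\mu_a)^2(1-z^2)]\ge\tfrac13w_{aj}\,\mathbb E(1-z^2).$$

Thus (D13) gives $g_{aj}\le e_aw_{aj}$, where

$$e_a=1+2|\mu_a|-\tfrac\delta6\mathbf 1\{a\text{ unmatched}\}\in[0,3].$$

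Let $\mathsf N$ be the positive part of $\sum_j\hat y_j\otimes\hat y_j-\mathrm{Id}$, with the sum over this class. Then $\sum_jw_{aj}\le1+\langle\tilde x_a,\mathsf N\tilde x_a\rangle$. The class therefore contributes at most $\sum_ae_a+3\|\mathsf A\|\|\mathsf N\|$.

The operator $\sum_j\hat y_j\otimes\hat y_j$ has the same nonzero eigenvalues as the Gram matrix of the $\hat y_j$. Hence $\|\mathsf N\|^2\le\sum_{j\ne j'}\langle\hat y_j,\hat y_{j'}\rangle^2$, whose mean is at most $4F_{\beta\beta}$.

*Class 2: $1/2<|\xi_j|\le1-\varepsilon^2$.* Let $\mathsf B=\sum_j\hat y_j\otimes\hat y_j$ over this class. The contribution is at most $3\|\mathsf A\|\|\mathsf B\|$. Each sink here has $\varphi(\xi_j)>1/6$ and variance at least $\varepsilon^2$. Therefore

$$\mathbb E\|\mathsf B\|^2\le6F_\beta+2\varepsilon^{-4}F_{\beta\beta}.$$

*Class 3: $|\xi_j|>1-\varepsilon^2$.* By symmetry assume $\xi_j>0$. Put $\xi'=\mathbb E[y_j|x_a]$, $t=1-\xi_j$ and $t'=1-\xi'$. Since $\mathbb Et'=t$, Cauchy–Schwarz gives

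$$\operatorname{Cov}(x_a,y_j)^2\le(\mathbb E|t'-t|)^2\le4t\,\mathbb E(\sqrt{t'}-\sqrt t)^2=8t^{3/2}\big(\sqrt t-\mathbb E\sqrt{t'}\big).$$

As $\operatorname{Var}y_j\ge t$ and $t<\varepsilon^2$, we get $w_{aj}\le8\varepsilon\,(\mathbb E\psi(\xi')-\psi(\xi_j))$. These increments of $\psi$ are nonnegative for all pairs $(a,j)$, and their total has mean $(1-\alpha)\Psi_\alpha$. So this class contributes at most $24\varepsilon\Psi_\alpha$ on average.

Add the three contributions, average over posteriors with Cauchy–Schwarz, and use (D11). ∎

### E. Almost all sources are matched

Consider the diagonal $\alpha=\gamma^{k-1}\beta$ of $\mathcal D$. Put $\Lambda=2/\varepsilon$. Suppose two points of this diagonal satisfy

$$\Phi(\Lambda\alpha_0,\Lambda\beta_0)\le(1+\eta)\Phi_0,\qquad\Phi_0=\Phi(\alpha_0,\beta_0),\qquad0\le\eta\le1.\tag{D14}$$

Put $\beta_1=\beta_0/\varepsilon$, and let $\eta'=\eta+O(\gamma)$ with a sufficiently large constant. Approximate monotonicity gives $|\Phi/\Phi_0-1|\le\eta'$ on the rectangle between the two points. By convexity,

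$$\frac{F(\alpha,\beta)-F(0,\beta)}\alpha\le F_\alpha\le\frac{F(2\alpha,\beta)-F(\alpha,\beta)}\alpha,$$

and likewise in $\beta$. With (D9), this shows that on the box $[\alpha_0,2\alpha_0]\times[\beta_0,\beta_1]$,

$$\Big|\frac{F_\alpha}{\beta\Phi_0}-1\Big|\le3\eta',\qquad\Big|\frac{F_\beta}{\alpha\Phi_0}-1\Big|\le3\eta'.$$

Let a bar denote the average over this box. Integrating each derivative and using (D12), we find

$$\overline{F_{\alpha\alpha}}\le6\eta'\Phi_0\frac{\beta_1}{\alpha_0},\qquad\overline{F_{\beta\beta}}\le24\eta'\Phi_0\frac{\alpha_0}{\beta_1},$$

$$\overline{\Psi_\alpha}\le4(1+3\eta')\Phi_0,\qquad\overline{G_\beta}\ge\big(1-c_2(\varepsilon+\eta')\big)\Phi_0,$$

where $c_2$ is absolute. Also $M=O(\gamma)\Phi_0\beta_1/\alpha_0$ and $F_\beta=O(\gamma)\Phi_0\alpha_0/\beta_1$. Averaging Lemma 3 with Cauchy–Schwarz gives

$$\big(1-c_3(\varepsilon+\eta'/\varepsilon^2)\big)\Phi_0\le M-\frac\delta6\,\overline{\mathcal U}+O(\sqrt\gamma)n.\tag{D15}$$

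The constant $c_3\ge1$ is absolute. In particular, it does not depend on $m$ or $k$. We apply (D15) twice.

*First application.* Take $\varepsilon=1/(8c_3)$ and $\eta=\varepsilon^3$. Fix the absolute integer $m$ of Appendix A so that $(1+\eta)^{m/\log\Lambda}\ge8$.

Walk along the diagonal from $\beta=\gamma^{m+3}$ to $\beta=\gamma^3$ in steps of ratio $\Lambda$. If (D14) failed at every step, $\Phi$ would grow by a factor of at least $\gamma^{-3}/2$, contrary to (D10). So (D14) holds at some step, and (D15) gives $\Phi_0\le3M$. By approximate monotonicity, $M/2\le\Phi\le4M$ on the part of the diagonal with $v\le\beta\le\gamma^{m+3}$.

*Second application.* Now take $\varepsilon=(\log(1/\gamma))^{-1/4}$. This lower part of the diagonal contains $\Omega(\varepsilon^{-3})$ steps of ratio $2/\varepsilon$, and $\Phi$ grows by a factor of at most 8 along it. Some step therefore satisfies (D14) with $\eta=O(\varepsilon^3)$. By (D15) and (D10), some point of $\mathcal D$ has

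$$\mathcal U(\alpha,\beta)=O(\varepsilon)n.\tag{D16}$$

Fix this point and this $\varepsilon$.

### F. Few false relations exist

Call a normal vertex block *untouched* if it misses $B_\beta$. A *false relation* is a nonempty set of at most $k$ sinks in untouched blocks that is not a check and whose product has posterior mean of absolute value at least $1/2$. Its posterior deficiency is at least $\varphi(1/2)$.

Choose, by a fixed rule, a maximal family of false relations in which no two meet the same block. Condition on the data that determine the posterior. The bits of untouched blocks then enter $B_\gamma$ independently, each with probability $(\gamma-\beta)/(1-\beta)$.

For each relation in the family, with probability $\Omega(\gamma^k)$ the receiver's sample in its blocks is exactly that relation. In this event none of its bits is deleted. Superadditivity, (D5) and (D7) give

$$\Omega(\gamma^k)\,\mathbb E[\text{size of the family}]\le D(T_0\setminus B_\beta|\Theta)\le\Delta+\mathbb E|A_\alpha|+\mathbb E|B_\beta\setminus T_0|=O(\gamma^{k+2})n.$$

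Call a normal vertex block *bad* if it is touched or meets the family, and *good* otherwise. There are $O(\gamma^2)n$ bad blocks on average. By maximality, no false relation lies entirely in good blocks.

Apply Lemma 2 with $\eta=\gamma^2$ to $\Theta$ together with the contents of all bad blocks. A source matched to a sink of a bad block has conditional entropy at most $h(\delta)<1/2$ given this information. Hence there are $O(\sqrt\gamma)n$ such sources on average.

Call a test block *good* if it is normal and has the following properties under the posterior.

1. Each of its sources is matched to a sink of a good block.
2. The product of any two distinct sources has mean of absolute value less than $1/2$.
3. The parity of each check takes one value with probability at least $1-\delta$.

Properties 2 and 3 hold whenever the posterior quantities $D(Q)$ and $H(X_i|X_{c\setminus i})$ of the block are below a small computable constant. Property 2 is Pinsker's inequality. For property 3, consider the law of $X_c$ on the cube. Every edge of the cube has total mass close to $2^{1-|c|}$, nearly all of it on one endpoint. The heavy points therefore form one parity class.

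By (D7), (D11), (D16) and Markov's inequality, all but $O(\varepsilon)n$ test blocks are good on average.

### G. Construction of the action

In a good test block, map each source to a sink of a good block to which it is matched. By property 2 this map is injective.

The image of a size-$k$ check has constant parity with probability at least $1-(k+1)\delta\ge3/4$. It cannot be a false relation, so it is a check. Consecutive checks overlap, so each copy maps bijectively onto a single vertex block. The map preserves or reverses the path of checks, and hence preserves the name and every $H_\sigma$. Distinct copies map to distinct vertex blocks.

Write $f\approx f'$ if two bits agree, up to a fixed sign, with posterior probability at least $7/8$. For a generator $\sigma$ and good vertex blocks $j,j'$, declare $\sigma j=j'$ if

$$\text{parity of }H_\sigma\text{ in }j\ \approx\ \text{name of }j',\qquad\text{parity of }H_{\sigma^{-1}}\text{ in }j'\ \approx\ \text{name of }j.$$

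The names of two distinct good blocks cannot both be $\approx$ the same bit, since they would form a false relation. Thus each $\sigma$ is a partial injection. Extend it to a permutation of all $n/2$ vertex blocks.

A link check has $2k+1$ bits, and $(2k+2)\delta=1/8$. Therefore every good test block embeds its pattern injectively into this action, with labels preserved. All vertices at distance less than $r$ from the root have all their edges in the pattern. So the image of the root has exactly that pattern, which belongs to $\mathcal P$.

It remains to count distinct roots. By the root check, the flag of a good test block is $\approx$ the parity of $H_0$ in the image of its root. Two good test blocks with the same root image therefore have a pair of flags with deficiency at least $\varphi(1/2)$.

The flags of normal test blocks have total deficiency at most $\Delta+H(\Theta)=O(\gamma^3)n$ given $\Theta$. Pair off the good test blocks that share a root image. Superadditivity shows that repetitions cost only $O(\gamma^3)n$ roots on average.

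Hence some posterior yields an action on $n/2$ points in which all but $O(\varepsilon)n$ points have patterns in $\mathcal P$. Choose $\gamma$ so small that the exceptional fraction is below $g$. This choice is computable, because $\varepsilon=(\log(1/\gamma))^{-1/4}$ and all constants are computable. By the Fact in Appendix A, (D1) then implies that the machine halts. This proves (b). ∎
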